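# Simultaneous approximation of solenoidal fields by three-dimensional Stokes–Brinkman flows past one obstacle, for independent inflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which interior velocity measurements an obstacle can reproduce approximately in a smooth bounded domain $\Omega\subset\mathbb R^3$. Fix finitely many smooth boundary velocities with zero net flux and linearly independent normal components. For each of them, prescribe any divergence-free field in $L^p(\Omega)$, $2\le p<\infty$, with the same normal trace. We prove that a single no-slip obstacle makes all the Stokes–Brinkman flows arbitrarily close in $L^p$ to the prescribed fields. The obstacle is a finite union of balls with arbitrarily small surface area. For such data, the perimeter-regularized least-squares functional therefore has infimum zero when disconnected obstacles are allowed. For $p<6$, the result extends to the steady Navier–Stokes equations on any bounded range of inflow amplitudes. The proof constructs passive flux amplifiers with arbitrary gain and uniformly controlled velocity.

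## 1. Introduction

This paper studies the range of the forward map in an inverse obstacle problem. Hrizi, Malek and Hassine [11] look for an obstacle $\omega$ in a planar Stokes–Brinkman flow by minimizing

$$\int_{\Omega\setminus\overline\omega}|\psi(\omega)-\psi^d|^2\,dx+\rho\,\mathcal P(\omega).$$

Here $\psi(\omega)$ is the velocity, $\psi^d$ is an interior measurement and $\mathcal P$ is the perimeter. They call a measurement *compatible* when some obstacle produces it. Velocity misfits of this kind are also used in [1, 16], and in [12] for three-dimensional Navier–Stokes flow.

A small misfit supports a reconstruction only if most fields cannot be fitted. One would expect this to be so. An obstacle does no work on the fluid, and repeating the experiment with other inflows should add many constraints. We show that in three dimensions the opposite holds. For any finite family of smooth boundary velocities with independent normal components, conservation of mass is the only constraint that survives closure in $L^p$, $2\le p<\infty$ (Theorem 5.2). Thus one obstacle can turn a first inflow into a prescribed system of vortex rings and a second inflow into an unrelated pattern.

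Earlier work on attainable states gives either obstructions or linearized results. For the Laplacian with nonnegative data, the maximum principle restricts the attainable states even after relaxation; see Chipot and Dal Maso [7]. Briane, Milton and Treibergs [4] study which fields a conducting medium can realize. For control by the shape of the domain, Chenais and Zuazua [6] treat a linearized elliptic problem and a discretization, and Leithäuser, Pinnau and Feßler [14] treat the linearized wall shear stress of Stokes flow. Closest in spirit is the theorem of Camar-Eddine and Seppecher [5] on the closure of the set of elasticity functionals, which also assembles networks from a few elementary mechanisms. Their construction uses elastic moduli of unbounded contrast, whereas our viscosity is fixed. We know of no published density theorem for the nonlinear map from obstacles to three-dimensional flows, even for one experiment.

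Our method starts from the fact that a creeping jet draws fluid through a neighbouring aperture. This interaction between pores is known in the physical literature [13]. We chain such junctions into amplifiers of arbitrary gain. A self-similar parallel connection then makes the resistance of an amplifier large while keeping its velocity bounded. Thin pipes from the boundary feed the amplifiers, which impose the fluxes through finitely many squares. We also use two classical tools: the replacement of solids by a drag term, as in [3, 11], and the replacement of a drag term by small balls [2, 8].

Section 2 states the problem, and Section 3 contains three reductions. The amplifiers are built in Section 4 and the density theorem is proved in Section 5. Section 6 treats the least-squares problem, traction boundary conditions and the Navier–Stokes equations. Section 7 discusses the limits of the result.

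## 2. The problem setting

### 2.1. Notation

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set with smooth boundary and outward normal $\mathbf n$. We write $\|\cdot\|_p$ for the $L^p$ norm and $x=(x',x_3)$. The space $L^p_\sigma$ consists of the solenoidal $L^p(\Omega)$ fields with zero normal trace. Smooth compactly supported solenoidal fields are dense in it. Bold letters such as $\mathbf u=(u_1,\dots,u_m)$ denote $m$-tuples of fields, and $|\mathbf u|^2=\sum_l|u_l|^2$.

A *bump* is a smooth nonnegative function of integral one, radial about its centre, whose support is a ball. A *pipe* is a thin connected open neighbourhood of a finite union of arcs. In a connected open subset of $\mathbb R^3$, finitely many disjoint finite sets of points can each be joined by a pipe, with the closures of the pipes disjoint. This is where the dimension matters.

We use interior and boundary regularity for the Stokes system, and the following facts about the divergence [9, Chapters III and IV].

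- If $G$ is open and connected, every $b\in C_c^\infty(G)$ of mean zero equals $\operatorname{div}y$ for some $y\in C_c^\infty(G)$. In a cube of side $r$, Bogovskii's formula gives $\|y\|_\infty\le Cr\|b\|_\infty$.
- If $G$ is a bounded Lipschitz domain, every $b\in L^2(G)$ of mean zero equals $\operatorname{div}y$ with $y\in H^1_0(G)$ and $\|\nabla y\|_2\le C\|b\|_2$. The constant depends only on the scale-invariant Lipschitz character of $G$. Moreover, smooth compactly supported solenoidal fields are dense among the solenoidal fields of $H^1_0(G)$.

Finally, if $u=\operatorname{curl}A$ near the support of a cutoff $\zeta$, then

$$u-\operatorname{curl}(\zeta A)=(1-\zeta)u-\nabla\zeta\times A. \tag{2.1}$$

This field has the same divergence as $u$ and vanishes on every open set where $\zeta=1$.

### 2.2. The studied problem

We normalize the viscosity to one and fix an inverse permeability $\alpha\ge0$. A *cloud* is a finite union of open balls whose closures are disjoint and contained in $\Omega$. Let $f$ be a smooth field on $\partial\Omega$ with $\int_{\partial\Omega}f\cdot\mathbf n=0$. For a cloud $\omega$, let $\psi(\omega,f)$ solve

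$$\begin{cases}-\Delta\psi+\alpha\psi+\nabla P=0,\quad \operatorname{div}\psi=0&\text{in }\Omega\setminus\overline\omega,\\ \psi=f&\text{on }\partial\Omega,\\ \psi=0&\text{on }\overline\omega.\end{cases}\tag{2.2}$$

Let $\mathcal V(f)$ be the set of solenoidal $H^1(\Omega)$ fields with trace $f$. For bounded $\mu\ge0$, the penalized flow $\psi_\mu(f)$ is the minimizer over $\mathcal V(f)$ of

$$\mathcal E_\mu(u)=\int_\Omega|\nabla u|^2+(\alpha+\mu)|u|^2 .$$

Likewise, $\psi(\omega,f)$ minimizes $\mathcal E_0$ among the fields of $\mathcal V(f)$ that vanish on $\omega$. All these flows belong to the closed affine space

$$\mathcal D^p(f)=\{U\in L^p(\Omega):\operatorname{div}U=0,\ U\cdot\mathbf n=f\cdot\mathbf n\}=\psi_0(f)+L^p_\sigma .$$

We consider $m$ experiments under the following hypothesis.

**(H)** The fields $f_1,\dots,f_m$ are smooth and have zero net flux, and the functions $f_1\cdot\mathbf n,\dots,f_m\cdot\mathbf n$ are linearly independent.

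The problem is to find the closure of the compatible tuples $(\psi(\omega,f_1),\dots,\psi(\omega,f_m))$ in $\prod_l\mathcal D^p(f_l)$. We write $\mathcal V(\mathbf f)=\prod_l\mathcal V(f_l)$.

## 3. Preliminary results

The first lemma is the classical Brinkman limit [2, 8]. We include a proof because we need variable radii and all finite exponents.

**Lemma 3.1.** *Let $0\le\mu\in C_c(\Omega)$. Let $\omega_d$ be the union of the balls $B(x_i,r_i)$, where $x_i\in d\mathbb Z^3$ and $r_i=\mu(x_i)d^3/(6\pi)>0$. As $d\to0$, we have $\mathcal P(\omega_d)\to0$, and the following hold.*

1. *If $u_d$ is solenoidal, vanishes on $\omega_d$ and tends weakly to $u$ in $H^1(\Omega)$, then*
$$\liminf\|\nabla u_d\|_2^2\ge\|\nabla u\|_2^2+\int_\Omega\mu|u|^2.$$
2. *Every solenoidal $u\in H^1(\Omega)\cap C^1(\Omega)$ is the weak limit of such a sequence, equal to $u$ near $\partial\Omega$, for which $\|\nabla u_d\|_2^2$ tends to the right-hand side.*
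3. *$\psi(\omega_d,f)\to\psi_\mu(f)$ in $L^p$ for every $p<\infty$.*

*Proof.* The perimeter is $O(d^3)$. Let $W$ be the decaying Stokes flow equal to a constant $e$ on $B(0,r)$. Explicitly, $W=\operatorname{curl}A$, where $A=\frac12e\times x$ inside the ball and

$$A=\Big(\frac{3r}{4|x|}-\frac{r^3}{4|x|^3}\Big)e\times x$$

outside. Its energy is $6\pi r|e|^2$ and its drag is $6\pi re$. Its gradient and pressure are $O(r|e|\,|x|^{-2})$. Put $R=d^2$.

(1) Let $e_i$ be the mean of $u_d$ on $B_i=B(x_i,R)$. Test the equation for $W$, with centre $x_i$, radius $r_i$ and $e=e_i$, against $u_d$ on $B_i$. The trace and Poincaré inequalities give

$$6\pi r_i|e_i|^2\le\big(\sqrt{6\pi r_i}+Cr_iR^{-1/2}\big)|e_i|\,\|\nabla u_d\|_{L^2(B_i)} .$$

The energy in $\bigcup B_i$ is therefore at least $(1-o(1))\sum d^3\mu(x_i)|e_i|^2$. By the Sobolev inequality, $e_i$ differs from the mean over the grid cell centred at $x_i$ by at most $CR^{-1/2}\|\nabla u_d\|_{L^2(\text{cell})}$. Since $d^3/R\to0$, the sum tends to $\int\mu|u|^2$. Since $|\bigcup B_i|\to0$, the remaining energy has lower limit at least $\|\nabla u\|_2^2$.

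(2) Let $A_i$ be the potential above, with centre $x_i$, radius $r_i$ and $e=u(x_i)$. Let $A_i'$ be the Poincaré potential of $u-u(x_i)$, so that $|A_i'|\le C|x-x_i|^2$ and $|\nabla A_i'|\le C|x-x_i|$. Take cutoffs $\chi_i$ and $\chi_i'$ at the scales $R$ and $r_i$, both equal to one on $B(x_i,r_i)$, and set

$$u_d=u-\sum_i\operatorname{curl}(\chi_iA_i+\chi_i'A_i').$$

The $i$-th correction has energy $6\pi r_i|u(x_i)|^2+o(r_i)$, uniformly in $i$. The supports are disjoint and their total measure tends to zero. This proves (2).

(3) By (1) and (2), $u=\psi(\omega_d,f)$ tends weakly in $H^1$ to $\psi_\mu(f)$. It suffices to bound $u$ in $L^\infty$.

Let $u^0$ solve the Stokes system in $\Omega$ with force $-\alpha u$ and trace $f$. It is bounded in $W^{2,6}\subset C^{1,1/2}$. The field $v=u-u^0$ solves the homogeneous Stokes system off $\partial\omega_d$. Let $M_i$ be one plus the quadratic mean of $|v|$ on $\{d/8<|x-x_i|<d/2\}$. Then $\sum d^3M_i^2\le C$.

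Let $h$ solve the homogeneous Stokes system in $B(x_i,d/4)$ with trace $v$. Regularity gives $d^j|\nabla^jh|\le C_jM_i$. The field $v-h$ has the least energy among the solenoidal $H^1_0$ fields on this ball that equal $-u^0-h$ on $B(x_i,r_i)$. Cutting off a potential of $u^0+h$ at scale $r_i$ gives a competitor, so

$$\|v-h\|_6\le C\|\nabla(v-h)\|_2\le Cr_i^{1/2}M_i .$$

By boundary regularity at scale $r_i$, the jump of the traction of $v$ across $\partial B(x_i,r_i)$ is $O(M_i/r_i)$, up to a constant multiple of the normal. That multiple produces no velocity. The Green matrix of $\Omega$ is $O(|x-y|^{-1})$ [15], and hence

$$|v(x)|\le C\sum_iM_i\min\Big(1,\frac{r_i}{|x-x_i|}\Big).$$

By Cauchy–Schwarz, the terms with $|x-x_i|\ge d/8$ have a bounded sum. This gives first $M_i\le C$ for all $i$, and then $|v|\le C$ everywhere. ∎

The next lemma produces one drag coefficient for all the experiments.

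**Lemma 3.2.** *Let $2<p<\infty$ and $K>0$, and let $Z\subset\Omega$ be measurable. Suppose that $\mathbf u$ minimizes*

$$I(\mathbf u)=\int_\Omega|\nabla\mathbf u|^2+\alpha|\mathbf u|^2+K|\mathbf u|^p$$

*among the elements of $\mathcal V(\mathbf f)\cap L^p$ vanishing on $Z$. Then, for each $2\le q<p$, it is an $L^q$ limit of tuples $(\psi_\mu(f_1),\dots,\psi_\mu(f_m))$ with bounded $\mu\ge0$.*

*Proof.* Replace the constraint by the term $k\int_Z|\mathbf u|^2$. As $k\to\infty$, the minimizers converge weakly in $H^1\cap L^p$ to $\mathbf u$, hence strongly in $L^q$. We may therefore fix $k$.

Next replace $K|\mathbf u|^p$ by $H_T(|\mathbf u|^2)$, where

$$H_T(0)=0,\qquad H_T'(s)=\min\big(T,\tfrac p2Ks^{p/2-1}\big).$$

These convex functionals increase with $T$. Their minimizers $\mathbf u_T$ converge weakly in $H^1$ to the untruncated minimizer. Put $\mu_T=H_T'(|\mathbf u_T|^2)$. The Euler–Lagrange equations say that $u_{T,l}=\psi_\mu(f_l)$ for every $l$, with the same coefficient $\mu=k\chi_Z+\mu_T$.

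It remains to bound $\mathbf u_T$ in $L^p$. The field $\mathbf h=(1-\mu_T/T)\mathbf u_T$ vanishes where $\mu_T=T$. Hence $K|\mathbf h|^p\le H_T(|\mathbf u_T|^2)$, and $\mathbf h$ is bounded in $L^p$. Let $\mathbf u^0$ be the tuple of unforced Stokes flows with traces $\mathbf f$. Then $\mathbf v=\mathbf u_T-\mathbf u^0$ is solenoidal, lies in $H^2\cap H^1_0$, and satisfies

$$T\mathbf v-\Delta\mathbf v+\nabla\mathbf P=\mathbf F,\qquad \mathbf F=T(\mathbf h-\mathbf u^0)-(\alpha+k\chi_Z)\mathbf u_T .$$

The Stokes resolvent estimate in a smooth bounded domain [10] gives $T\|\mathbf v\|_p\le C(\Omega,p)\|\mathbf F\|_p$ for $T\ge1$. For large $T$ the last term of $\mathbf F$ is absorbed, and the bound follows. ∎

A *square* will mean a closed oriented square contained in $\Omega$, with sides parallel to coordinate axes. We write $\Phi_S(w)$ for the flux of $w$ through a square $S$.

**Lemma 3.3.** *Let $2<p<\infty$ and $\eta>0$, and let $\ell$ be a continuous linear functional on $(L^p_\sigma)^m$. There are a finite family $\mathcal S$ of disjoint congruent squares and a constant $C_{\mathcal S}$ such that*

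$$|\ell(\mathbf w)|\le\eta\|\mathbf w\|_p+C_{\mathcal S}\sum_{S\in\mathcal S}|\Phi_S(\mathbf w)|$$

*for every solenoidal $\mathbf w\in H^1_0\cap L^p$.*

*Proof.* Extend a solenoidal $w\in H^1_0\cap L^p$ by zero. Mollification and Stokes' theorem give $\Phi_S(w)=\int w\cdot b_S$, where $b_S$ is the Biot–Savart field of $\partial S$. We have $|b_S|\le C/\operatorname{dist}(\cdot,\partial S)$, and the conjugate exponent satisfies $p'<2$. Thus $b_S$ belongs to $L^{p'}(\Omega)$ and depends continuously on $S$. In particular $\Phi_S$ extends to $L^p_\sigma$.

If every $\Phi_S$ vanishes on $w\in L^p_\sigma$, then the interior mollifications of $w$ have zero flux through all small squares, so $w=0$. By reflexivity and the Hahn–Banach theorem, the $\Phi_S$ span a dense subspace of $(L^p_\sigma)^*$.

Approximate each component of $\ell$ by a finite combination of them. By continuity we may use dyadic squares. After subdivision, they are distinct faces of one cubical grid. Shrinking them slightly makes them disjoint. ∎

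## 4. Construction of amplifiers

We first study one junction. For $L>2$, let $H=\{x_3>0\}$ and

$$G_1=\{x_3\le0,\ |x'|<1+|x_3|/4\},\qquad G_2=\{x_3\le0,\ |x'-(L+|x_3|,0)|<1+|x_3|/4\}.$$

The open set $J=H\cup G_1\cup G_2$ is a half-space fed by two disjoint conical nozzles. For a solenoidal field vanishing outside $J$, let $Q_i$ be the upward flux through $G_i\cap\partial H$. We call $q=Q_1$ the *input* and $z=Q_1+Q_2$ the *output*.

As $R\to\infty$, the sets $G_1/R$, $G_2/R$ and $H$ tend to three cones that meet only at the origin. Fix bumps $b^0,b^-,b^+$ supported in the respective interiors of these cones and in $\{1/2<|x|<1\}$. Write $b^a_R=R^{-3}b^a(\cdot/R)$ and $B_R=B(0,R)$.

**Lemma 4.1.** *For a suitable $L$, there is a quadratic form*

$$\mathcal R(q,z)=a_1q^2+a_2(z-\gamma q)^2,\qquad a_1,a_2>0,\quad\gamma>1,$$

*with the following properties as $R\to\infty$.*

1. *Every solenoidal $u\in H^1(B_R)$ vanishing outside $J$ has energy at least $(1-o(1))\mathcal R(q,z)$, uniformly in $u$.*
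2. *For fixed $(q,z)$, there are fields $v_R\in C_c^\infty(J\cap B_R)$ with*
$$\operatorname{div}v_R=qb^0_R+(z-q)b^-_R-zb^+_R,\qquad\|\nabla v_R\|_2^2\to\mathcal R(q,z).$$

*Proof.* Let $\dot H^1=\{u\in L^6(\mathbb R^3):\nabla u\in L^2\}$. Define $\mathcal R$ as the least value of $\|\nabla u\|_2^2$ among the solenoidal fields of $\dot H^1$ that vanish outside $J$ and have the given fluxes.

Let $X_i$ be the Hilbert space of solenoidal $\dot H^1$ fields that vanish outside $H\cup G_i$ and solve the Stokes system in $H$. The space $X_2$ depends on $L$ only through a translation. In $H$, these fields and their pressures are given by Odqvist's formulas [15], [9, Section IV.3]:

$$u(x)=\frac{3x_3}{2\pi}\int_{\partial H}\frac{(x-y)\,\big((x-y)\cdot u(y)\big)}{|x-y|^5}\,dy,\qquad P(x)=-\frac1\pi\operatorname{div}\int_{\partial H}\frac{x_3\,u(y)}{|x-y|^3}\,dy .$$

The functional $Q_i$ is nonzero on $X_i$. Indeed, $G_i$ carries a finite-energy radial flow, homogeneous of degree $-2$ about the apex of its cone.

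A minimizer for $\mathcal R$ has the form $u_1+u_2$ with $u_i\in X_i$. Its energy is $\|\nabla u_1\|_2^2+\|\nabla u_2\|_2^2+2c_L(u_1,u_2)$, where

$$c_L(u_1,u_2)=\int_{\partial H}(P_1e_3-\partial_3u_1)\cdot u_2=\iint_{\partial H\times\partial H}u_2(x)\cdot\mathsf K(x-y)u_1(y)\,dy\,dx$$

and, by the formulas above,

$$\mathsf K(\xi)=-\frac1{\pi|\xi|^3}\Big(e_3\otimes e_3+\frac32\frac{\xi\otimes\xi}{|\xi|^2}\Big).$$

The two traces are supported in unit discs whose centres are a distance $L$ apart. Hence $c_L$ has norm $O(L^{-3})$.

Let $\vartheta_i$ be the element of $X_i$ of least norm with $Q_i=1$. Write $u_i=Q_i\vartheta_i+w_i$, where $w_i$ has zero flux and is therefore orthogonal to $\vartheta_i$. Minimizing over $w_1,w_2$ gives

$$\mathcal R=Q_1^2\|\nabla\vartheta_1\|_2^2+Q_2^2\|\nabla\vartheta_2\|_2^2+2Q_1Q_2\,c_L(\vartheta_1,\vartheta_2)+O(L^{-6})(Q_1^2+Q_2^2).$$

By rotational symmetry, $\int_{\partial H}\vartheta_1=e_3$. Consequently

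$$c_L(\vartheta_1,\vartheta_2)=-\frac1{\pi L^3}+O(L^{-4}).$$

For large $L$, the form $\mathcal R=\sum R_{ij}Q_iQ_j$ is thus positive definite with $R_{12}<0$. Completing the square gives the stated expression, with $\gamma=1-R_{12}/R_{22}>1$.

If (1) failed, there would be fields on expanding balls with $\mathcal R(q,z)=1$ and energy at most $1-\delta$, for some $\delta>0$. A local weak limit would have the same two properties. It vanishes on a set of infinite measure, so it belongs to $\dot H^1$. This contradicts the definition of $\mathcal R$.

For (2), multiply the minimizer by a cutoff equal to one on $B_{R/2}$ and supported in $B_R$. By Hardy's inequality, the product converges to the minimizer in $\dot H^1$, and its divergence tends to zero in $L^2$. The required divergence also tends to zero in $L^2$. The two divergences have equal integrals on each of the three components of $J\cap\{R/2<|x|<R\}$. These components have uniform Lipschitz character, so the difference can be corrected with energy $o(1)$. Density in the Lipschitz domain $J\cap B_R$ then gives a smooth compactly supported field. ∎

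Let $B$ be the open unit ball. Its *terminals* $T^0,T^-,T^+$ are the open balls of radius $1/10$ centred at $e_1,-e_3,e_3$. Fix bumps $\beta^a$ supported in $T^a\setminus\overline B$.

A *device* is an open set $F$ that contains the terminals and whose remaining part is relatively compact in $B$. Suppose that $u\in H^1(B)$ is solenoidal and vanishes outside $F$. Let $q$ be its inflow through $\partial B\cap T^0$, and $z$ its outflow through $\partial B\cap T^+$. The difference $z-q$ enters through $T^-$.

An *amplifier with parameters* $(g,c,\Lambda,\delta)$ is a device $F$, together with a field $v\in C_c^\infty(F)$, such that every $u$ as above satisfies

$$\int_B|\nabla u|^2\ge(1-\delta)\Lambda\big(q^2+c(z-gq)^2\big), \tag{4.1}$$

and

$$\operatorname{div}v=\beta^0+(g-1)\beta^--g\beta^+,\qquad\|\nabla v\|_2^2\le(1+\delta)\Lambda. \tag{4.2}$$

We call $g$ the gain and $\Lambda$ the resistance. The rescaling $u\mapsto s^{-2}u(\cdot/s)$ preserves fluxes and multiplies energies by $s^{-3}$.

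**Lemma 4.2.** *For every $g\in\mathbb R$ there is $c(g)>0$ such that, for each $\delta\in(0,1)$ and all sufficiently large $\Lambda$, an amplifier with parameters $(g,c(g),\Lambda,\delta)$ exists.*

*Proof.* Exchanging $T^+$ and $T^-$ replaces $z$ by $q-z$ and $g$ by $1-g$. We may therefore assume $g>0$. Since $\gamma>1$, we can write $g=\gamma_1\cdots\gamma_M$ with $\gamma_M=\gamma$ and $0<\gamma_i<\gamma$ for $i<M$. Consider

$$\mathcal N(q_0,\dots,q_M)=\sum_{i=1}^Mw_i\mathcal R(q_{i-1},q_i).$$

For $w>0$ and $s\ge0$, the function $z\mapsto w\mathcal R(q,z)+sz^2$ is minimal at

$$z=\frac{\gamma wa_2}{wa_2+s}\,q,$$

and its minimum is a positive multiple of $q^2$. The ratio $z/q$ equals $\gamma$ when $s=0$. When $s>0$, it takes every value in $(0,\gamma)$ as $w$ varies. Choosing $w_M,\dots,w_1$ successively and then normalizing, we obtain

$$\mathcal N=q_0^2+\sum_{i=1}^Mc_i(q_i-\gamma_iq_{i-1})^2\ge q_0^2+c(g)(q_M-gq_0)^2, \tag{4.3}$$

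with positive constants $c_i$ and $c(g)$.

Fix $M$ disjoint closed balls in $\frac12B$. In the $i$-th ball, take as fluid region a centred copy of $J$ scaled by $(w_i\Lambda)^{-1/3}$. Make the following connections by pipes with disjoint closures:

- from $T^0$ to the first nozzle of junction $1$;
- from the half-space of junction $i<M$ to the first nozzle of junction $i+1$;
- from the half-space of junction $M$ to $T^+$;
- from $T^-$ to all the second nozzles.

Each pipe meets only its own terminal, if it has one. It enters a ball only inside the appropriate limit cone, and it avoids the concentric closed ball of half the radius. The pipes are independent of $\Lambda$. Together with the junctions and terminals they form $F$.

By conservation of flux, a solenoidal field vanishing outside $F$ has input $q_{i-1}$ and output $q_i$ at junction $i$, with $q_0=q$ and $q_M=z$. Apply Lemma 4.1(1) in the balls of half the radius. With (4.3), this gives (4.1) for large $\Lambda$.

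For (4.2), use Lemma 4.1(2) with $q_0=1$ and $q_i=\gamma_1\cdots\gamma_i$. The resulting fields have total energy $(1+o(1))\Lambda$. Their divergences are independent of $\Lambda$, and they balance the required terminal sources along each pipe. Adding fixed smooth fields along the pipes gives $v$. ∎

The velocity in these amplifiers is very large near the apertures. The next lemma removes this defect.

**Lemma 4.3.** *There is an absolute constant $C_0$ with the following property. Given finitely many gains $g$ and $\delta\in(0,1)$, there are arbitrarily large $\Lambda$ for which each gain has an amplifier with parameters $(g,c(g),\Lambda,\delta)$ and*

$$\|v\|_\infty\le C_0(1+|g|). \tag{4.4}$$

*Proof.* Fix $n$ disjoint closed balls $\overline B(x_j,2\tau)\subset\frac12B$ with $n\tau^2\ge2$. This is possible for small $\tau$, since $n$ can be of order $\tau^{-3}$. Comparing volumes shows that $\varkappa=(n\tau^3)^{-1}\ge64$.

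For each $a\in\{0,-,+\}$, join $T^a$ to all the small terminals $x_j+\tau T^a$ by one pipe. Choose the three pipes with disjoint closures in $B$, avoiding the balls $x_j+\tau\overline B$ and the terminals of the other two kinds. Fix a smooth field $y^a$, compactly supported in the union of the $a$-th pipe and its terminals, with

$$\operatorname{div}y^a=\beta^a-\frac1n\sum_j\tau^{-3}\beta^a\Big(\frac{x-x_j}\tau\Big).$$

Given an amplifier $(F,v)$, form a new device from the terminals, these pipes and the copies $x_j+\tau F$. Set

$$\tilde v=y^0+(g-1)y^--gy^++\frac1{n\tau^2}\sum_jv\Big(\frac{x-x_j}\tau\Big).$$

This field has the divergence required in (4.2). The fluxes $(q,z)$ of the new device are the sums of those of the copies. By convexity, (4.1) holds with $\Lambda$ replaced by $\varkappa\Lambda$ and with the same $c$ and $\delta$. Moreover, with an absolute constant $C$,

$$\|\tilde v\|_\infty\le C(1+|g|)+\tfrac12\|v\|_\infty,\qquad\|\nabla\tilde v\|_2\le C(1+|g|)+\sqrt\varkappa\,\|\nabla v\|_2 .$$

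Start from Lemma 4.2 with $\delta/2$ and a common large $\Lambda_0$, and repeat this operation $k$ times. The resistance becomes $\Lambda_k=\varkappa^k\Lambda_0$, and

$$\|v_k\|_\infty\le2C(1+|g|)+2^{-k}\|v_0\|_\infty,\qquad\frac{\|\nabla v_k\|_2}{\sqrt{\Lambda_k}}\le\sqrt{1+\delta/2}+\frac{C(1+|g|)}{\sqrt{\Lambda_0}} .$$

Choose first $\Lambda_0$ and then $k$ large. ∎

## 5. Density of the compatible data

We now place amplifiers along the squares of Lemma 3.3.

**Lemma 5.1.** *Assume (H). Let $2<p<\infty$ and $\eta>0$, let $\mathbf U\in\mathcal V(\mathbf f)$ be smooth on $\overline\Omega$, and let $\mathcal S$ be a nonempty finite family of disjoint congruent squares. There are constants $E,c>0$, numbers $\lambda_k\to\infty$ and smooth $\mathbf u_k^*\in\mathcal V(\mathbf f)$ with the following properties.*

1. *$\|\mathbf u_k^*-\mathbf U\|_p\le\eta$ and $\|\nabla\mathbf u_k^*\|_2^2\le(E+o(1))\lambda_k$.*
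2. *If $\mathbf u_k\in\mathcal V(\mathbf f)$ vanishes almost everywhere on $\{\mathbf u_k^*=0\}$ and $\|\nabla\mathbf u_k\|_2^2=O(\lambda_k)$, then*
$$\lambda_k^{-1}\|\nabla\mathbf u_k\|_2^2\ge E+c\sum_{S\in\mathcal S}|\Phi_S(\mathbf u_k-\mathbf U)|^2-o(1).$$

*Proof.* We use small lengths $r$ and $t\le r$, chosen in that order and independent of $k$. Fluxes of tuples are vectors in $\mathbb R^m$. The product of such a vector with a single field is a tuple.

*Step 1: inlets and gains.* By (H), there are points $p_1,\dots,p_m\in\partial\Omega$ such that the vectors $(\mathbf f\cdot\mathbf n)(p_l)$ form a basis of $\mathbb R^m$. Near $p_l$, use a chart that takes $p_l$ to $0$ and $\Omega$ to $\{x_3>0\}$, and whose differential at $p_l$ is an isometry. We transport fields by the Piola transform, which preserves fluxes.

Let $\theta_l\in\mathbb R^m$ be the inflow through the boundary patch $\{|x|<t,\ x_3=0\}$. Then $t^{-2}\theta_l\to-\pi(\mathbf f\cdot\mathbf n)(p_l)$ as $t\to0$.

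Divide the squares of $\mathcal S$ into subsquares $D_1,\dots,D_N$ of side $r$. For small $t$, define real numbers $g_{jl}$ by

$$\Phi_{D_j}(\mathbf U)=\sum_{l=1}^mg_{jl}\,q_l^*,\qquad q_l^*=\theta_l/N. \tag{5.1}$$

The bases $(t^{-2}\theta_l)_l$ converge to a basis. Hence

$$(1+|g_{jl}|)\,|q_l^*|\le Cr^2, \tag{5.2}$$

with $C$ independent of $r$ and $t$.

*Step 2: room for the amplifiers.* Near each $S\in\mathcal S$, use orthonormal coordinates in which $S\subset\{x_3=0\}$ has normal $e_3$ and its subsquares have corners in $r\mathbb Z^2$. Choose a smooth nondecreasing function $\phi$ with

$$\phi(s+r)=\phi(s)+r,\qquad\phi=0\text{ on }[-r/3,r/3],\qquad\phi'\le C.$$

Using a cutoff at scale $r$, define a smooth map $\Psi$ that equals $(\phi(x_1),\phi(x_2),0)$ within distance $r$ of each slab $S\times[-2r,r]$, and equals the identity beyond distance $2r$ from the slabs. It moves points by $O(r)$, and $|D\Psi|\le C$.

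The Piola pullback $\mathbf V=\operatorname{adj}(D\Psi)\,\mathbf U\circ\Psi$ is smooth, solenoidal and bounded independently of $r$. Near a slab it equals

$$(\mathbf U\cdot e_3)(\Psi(x))\,\phi'(x_1)\phi'(x_2)\,e_3 .$$

It therefore vanishes near the lateral faces of each column $D_j\times[-2r,r]$, and it carries the flux $\Phi_{D_j}(\mathbf U)$ along that column.

Call $S\times[-r,0]$ a *block*. In each cube $D_j\times(-r,0)$, place $m$ well separated balls $B_{jl}$ of radius $r_1=r/(10m)$, with their terminals $T^a_{jl}$ and bumps $\beta^a_{jl}$. Join $T^+_{jl}$ by a pipe through $D_j$ to the upper cube $D_j\times(0,r)$. Join $T^-_{jl}$ by a pipe through the opposite face to the lower cube $D_j\times(-2r,-r)$. The pipes have disjoint closures and avoid the closed balls and all other terminals. We use the same arrangement, up to similarity, for all $j$ and $r$.

In each slab, multiply $\mathbf V$ by a fixed smooth function of $x_3/r$ that vanishes near $[-1,0]$ and equals one near $-2$ and $1$. This creates a divergence of size $O(1/r)$. Its integral is $\Phi_{D_j}(\mathbf U)$ in the upper cube and $-\Phi_{D_j}(\mathbf U)$ in the lower cube.

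Use Bogovskii's formula to replace this divergence by multiples of one fixed bump in each cube. Then move those bumps to the terminals by rescaled fixed fields along the pipes. By (5.1), we obtain a smooth tuple $\mathbf V_1$ with

$$\operatorname{div}\mathbf V_1=\sum_{j,l}g_{jl}q_l^*(\beta^+_{jl}-\beta^-_{jl}). \tag{5.3}$$

By (5.2), it is bounded independently of $r$ and $t$. It equals $\mathbf U$ outside a set of measure $O(r)$. It vanishes on a neighbourhood, independent of $t$, of the blocks with the pipes and the terminals $T^\pm_{jl}$ removed.

*Step 3: supply and return currents.* Choose disjoint smooth embedded arcs $\Gamma_1,\dots,\Gamma_m$, independent of $t$. The arc $\Gamma_l$ starts at $p_l$ along the $x_3$-axis of the boundary chart and otherwise lies in $\Omega$. It passes through the centres of $\beta^0_{1l},\dots,\beta^0_{Nl}$ and ends just beyond the last one. The arcs avoid the squares, the closed balls, the closures of the pipes and the closures of all other terminals.

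Let $\beta_l^{\rm in}$ be a standard bump of radius $t/200$, centred at the point of the initial segment of $\Gamma_l$ where $x_3=t/2$. From this centre take two paths for each $j$. The *supply path* follows $\Gamma_l$ to the centre of $\beta^0_{jl}$. The *return path* follows $\Gamma_l$ for a short fixed distance. It then continues along a fixed smooth route in $\Omega$ to the centre of $\beta^-_{jl}$, meeting the blocks only in $T^-_{jl}$ and its pipe.

Mollify the unit tangent measure of each path at radius $t/200$. The result has size $O(t^{-2})$, and its divergence is the difference of two small bumps at the ends. At the final point $\xi$, add the radial field that converts the small bump into the terminal bump. This field is supported in the terminal and has size $O((t+|x-\xi|)^{-2})$. We obtain smooth fields $y^0_{jl}$ and $y^-_{jl}$ with

$$\operatorname{div}y^a_{jl}=\beta_l^{\rm in}-\beta^a_{jl}\qquad(a=0,-). \tag{5.4}$$

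Since $q_l^*=O(t^2)$, the tuples $q_l^*y^a_{jl}$ remain bounded and tend to zero in $L^p$ as $t\to0$ with $r$ fixed. Put

$$\mathbf V_2=\mathbf V_1-\sum_{j,l}q_l^*y^-_{jl}.$$

*Step 4: sealing the supply lines.* In the chart at $p_l$, let $W_l$ be the hemisphere $\{|x|=t,\ x_3>0\}$. Inside it, $\mathbf V_2$ has divergence $-\theta_l\beta_l^{\rm in}$, which cancels the inflow. Hence its flux through $W_l$ is zero.

On the half-shell $\{3t/4\le|x|\le5t/4,\ x_3\ge0\}$, the tuple $\mathbf V_2$ is solenoidal and $t^i|\nabla^i\mathbf V_2|\le C_i$. The half-shell is contractible, so $\mathbf V_2=\operatorname{curl}\mathbf A$ there. The circulation of $\mathbf A$ on the circle $\partial W_l$ is zero. Subtracting a gradient, we can therefore make $\mathbf A$ vanish on that circle. After rescaling to $t=1$, these are fixed linear operations on smooth fields. Thus

$$|\nabla\mathbf A|\le C,\qquad|\mathbf A|\le C\operatorname{dist}(\cdot,\partial W_l),$$

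uniformly in $t$.

Take $\zeta_0\in C_c^\infty(-\frac18,\frac18)$ equal to one on $[-\frac1{16},\frac1{16}]$. Take a smooth $\chi$ equal to zero on $[0,1]$ and to one on $[2,\infty)$. For $0<h<t/10$, apply (2.1) with

$$\zeta=\zeta_0\Big(\frac{|x|-t}{x_3}\Big)\,\chi\Big(\frac{x_3}h\Big).$$

On the support of $\zeta$, the distance to $\partial W_l$ is comparable to $x_3$, and $|\nabla^i\zeta|\le C_ix_3^{-i}$. The resulting tuple $\mathbf V_3$ is smooth, has trace $\mathbf f$, and is bounded uniformly in $t$ and $h$. It vanishes near $W_l\cap\{x_3>2h\}$ and within distance $t/20$ of the pole of $W_l$. For fixed $r$ and $t$, its energy is $O(\log(1/h))$.

Next consider the normal tube of radius $t/50$ around the part of $\Gamma_l$ beyond the pole. There $\mathbf V_3$ is solenoidal, so its components correspond to closed two-forms. The pullback of a two-form to a curve is zero. The homotopy formula for radial contraction of the normal discs therefore gives a potential bounded by $C\|\mathbf V_3\|_\infty\operatorname{dist}(\cdot,\Gamma_l)$.

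This potential vanishes on each normal disc on which $\mathbf V_3$ vanishes. In particular, it vanishes near both ends of the tube and near the blocks. Apply (2.1) with a cutoff in the normal variable that equals one within distance $t/100$ of $\Gamma_l$. The new tuple $\mathbf V_4$ has the same type of bounds as $\mathbf V_3$. It vanishes near $W_l\cap\{x_3>2h\}$ and in the smaller tube. Both modifications take place on a set of measure $O(t^2)$.

*Step 5: proof of (1).* Let $\delta_k\to0$. For the finitely many gains $g_{jl}$, Lemma 4.3 gives amplifiers with $\delta=\delta_k$ and a common resistance $\Lambda_k\to\infty$. Rescale them into the balls $B_{jl}$, preserving fluxes, and call their fields $v_{jl}$. Set

$$\lambda_k=r_1^{-3}\Lambda_k,\qquad h=\lambda_k^{-2},\qquad\mathbf u_k^*=\mathbf V_4+\sum_{j,l}q_l^*\,(y^0_{jl}+v_{jl}).$$

By (4.2), (5.3) and (5.4), the divergences cancel. Hence $\mathbf u_k^*\in\mathcal V(\mathbf f)$.

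By (4.4) and (5.2), the tuple $\mathbf V_1+\sum q_l^*v_{jl}$ is bounded independently of $r$, $t$ and $k$. It is therefore within $Cr^{1/p}$ of $\mathbf U$ in $L^p$. For fixed $r$, the changes made in Steps 3 and 4 tend to zero in $L^p$ as $t\to0$, uniformly in $h$. Fix $r$ and then $t$ so that $\|\mathbf u_k^*-\mathbf U\|_p\le\eta$, discarding finitely many $k$.

The terms other than the amplifier fields have energy $O(\log\lambda_k)$. Thus (4.2) gives (1), with $E=N\sum_l|q_l^*|^2$.

*Step 6: proof of (2).* In $B_{jl}$, the tuple $\mathbf u_k$ vanishes outside the device. Let $q_{jl},z_{jl}\in\mathbb R^m$ be its input and output there. With $c_0=\min c(g_{jl})$, inequality (4.1) gives

$$\lambda_k^{-1}\|\nabla\mathbf u_k\|_2^2\ge(1-\delta_k)\sum_{j,l}\big(|q_{jl}|^2+c_0|z_{jl}-g_{jl}q_{jl}|^2\big). \tag{5.5}$$

In particular, these fluxes are bounded.

Form the union of the half-ball inside $W_l$, the $t/150$-neighbourhood of $\Gamma_l$ in $\Omega$, and slightly enlarged copies of $T^0_{1l},\dots,T^0_{Nl}$. Remove the closed balls $\overline B_{jl}$. The tuple $\mathbf u_k^*$, and hence $\mathbf u_k$, vanishes near the boundary of this region, with three exceptions: the inlet patch, the inputs of the amplifiers, and the strip $W_l\cap\{x_3\le2h\}$. By the trace inequality, the flux through the strip is at most $Ch^{1/2}\|\mathbf u_k\|_{H^1}=o(1)$. Therefore

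$$\sum_jq_{jl}=Nq_l^*+o(1).$$

The right-hand side of (5.5) consequently equals

$$E+\sum_{j,l}\big(|q_{jl}-q_l^*|^2+c_0|z_{jl}-g_{jl}q_{jl}|^2\big)+o(1).$$

Fluid crosses $D_j$ only through the pipes attached to the terminals $T^+_{jl}$. By (5.1),

$$\Phi_{D_j}(\mathbf u_k-\mathbf U)=\sum_l\big[(z_{jl}-g_{jl}q_{jl})+g_{jl}(q_{jl}-q_l^*)\big].$$

The gains do not depend on $k$, so Cauchy–Schwarz gives (2). ∎

We can now prove the main result.

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain, let $\alpha\ge0$, and assume (H). Let $2\le p<\infty$, $\eta>0$ and $U_l\in\mathcal D^p(f_l)$ for $l=1,\dots,m$.*

1. *For every constant $\mu_*\ge0$, there is a bounded $\mu\ge\mu_*$ such that $\|\psi_\mu(f_l)-U_l\|_p<\eta$ for all $l$.*
2. *For every $\varepsilon>0$, there is a cloud $\omega$ with $\mathcal P(\omega)<\varepsilon$ such that*
$$\|\psi(\omega,f_l)-U_l\|_p<\eta\qquad(l=1,\dots,m).$$
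*The cloud can also be chosen so that*
$$\|w\|_2\le\varepsilon\|\nabla w\|_2\quad\text{for all solenoidal }w\in H^1_0(\Omega\setminus\overline\omega). \tag{5.6}$$

*Proof.* (1) Replacing $\alpha$ by $\alpha+\mu_*$, we may assume $\mu_*=0$. By density, we may assume that $\mathbf U\in\mathcal V(\mathbf f)$ is smooth on $\overline\Omega$.

Fix $s>p$ and $\eta_1\in(0,1)$. Apply Lemma 3.3, with exponent $s$ and accuracy $\eta_1$, to

$$\ell(\mathbf w)=\int_\Omega|\mathbf U|^{s-2}\,\mathbf U\cdot\mathbf w .$$

Apply Lemma 5.1 to the resulting squares, with the same exponent and accuracy. For $\kappa>0$, let $\mathbf u_k$ minimize

$$\int_\Omega|\nabla\mathbf u|^2+\alpha|\mathbf u|^2+\kappa\lambda_k|\mathbf u|^s$$

among the elements of $\mathcal V(\mathbf f)\cap L^s$ that vanish on $\{\mathbf u_k^*=0\}$. Comparison with $\mathbf u_k^*$ gives $\|\nabla\mathbf u_k\|_2^2=O(\lambda_k)$. Both parts of Lemma 5.1 then yield

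$$c\sum_{S\in\mathcal S}|\Phi_S(\mathbf u_k-\mathbf U)|^2+\kappa\|\mathbf u_k\|_s^s\le\kappa(\|\mathbf U\|_s+\eta_1)^s+o(1). \tag{5.7}$$

Uniform convexity of the $s$-th power gives

$$c_s\|\mathbf u_k-\mathbf U\|_s^s\le\|\mathbf u_k\|_s^s-\|\mathbf U\|_s^s-s\,\ell(\mathbf u_k-\mathbf U),\qquad c_s>0 .$$

Combining this with (5.7) and Lemma 3.3, we obtain

$$\limsup_{k\to\infty}\|\mathbf u_k-\mathbf U\|_s^s\le C\eta_1+C'\sqrt\kappa .$$

Here $C$ depends only on $\mathbf U$ and $s$, and $C'$ is independent of $\kappa$. Choose $\eta_1$, then $\kappa$, then $k$. Since $p<s$, Lemma 3.2 completes the proof of (1).

(2) Take $\mu$ from (1), with $\mu_*=4\varepsilon^{-2}$. Approximate it almost everywhere by uniformly bounded nonnegative functions in $C_c(\Omega)$. The corresponding flows converge in $H^1$ and are bounded in $H^2$, so they converge in $L^p$. The coefficients converge in $L^{3/2}$. We can thus choose $0\le\tilde\mu\in C_c(\Omega)$ whose flows are still within $\eta$ of the targets, and for which

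$$\|\nabla w\|_2^2+\int_\Omega\tilde\mu|w|^2\ge2\varepsilon^{-2}\|w\|_2^2\qquad\text{on }H^1_0(\Omega). \tag{5.8}$$

Take the clouds $\omega_d$ of Lemma 3.1 for $\tilde\mu$. For small $d$, they have the required perimeter and flows. If (5.6) failed along a sequence $d\to0$, there would be admissible $w_d$ with $\|w_d\|_2=1$ and $\|\nabla w_d\|_2<\varepsilon^{-1}$. By Lemma 3.1(1), a weak limit of these fields would contradict (5.8). ∎

## 6. Consequences

### 6.1. The least-squares problem

**Corollary 6.1.** *Assume (H). Let $\rho>0$ and $\psi^d_l\in\mathcal D^2(f_l)$. Over any class of Lipschitz obstacles compactly contained in $\Omega$ that includes the clouds,*

$$\inf_\omega\Big\{\sum_{l=1}^m\int_{\Omega\setminus\overline\omega}|\psi(\omega,f_l)-\psi_l^d|^2+\rho\,\mathcal P(\omega)\Big\}=0 .$$

*The infimum is not attained unless $\psi^d_l=\psi_0(f_l)$ for every $l$.*

*Proof.* The value follows from Theorem 5.2. A minimizer would have zero perimeter, so it would be empty. ∎

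In particular, one may add arbitrary errors from $L^2_\sigma$ to exact measurements. Every minimizing sequence then fits those errors completely in the limit, whatever the value of $\rho$.

### 6.2. Traction boundary conditions

In [11], the flow is driven by a traction on part of the boundary. Let $\Sigma\subset\partial\Omega$ be relatively open, with a complement of positive area. Let $\mathcal X$ be the space of solenoidal $H^1$ fields vanishing on $\partial\Omega\setminus\Sigma$. Following the weak formulation of [11], let $\psi^{\rm tr}(\omega,g)$ minimize $\mathcal E_0(u)-2\int_\Sigma g\cdot u$ among the fields of $\mathcal X$ vanishing on $\omega$. For fixed $g$ these flows are bounded in $H^1$, so density requires a free amplitude.

**Corollary 6.2.** *Let $g_1,\dots,g_m$ be smooth on $\partial\Omega$, and suppose that $1,g_1\cdot\mathbf n,\dots,g_m\cdot\mathbf n$ are linearly independent on $\Sigma$. For any $U_1,\dots,U_m\in L^2_\sigma$ and $\eta>0$, there are $\lambda>0$ and a cloud $\omega$ such that $\mathcal P(\omega)<\eta$ and*

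$$\|\psi^{\rm tr}(\omega,\lambda g_l)-U_l\|_2<\eta\qquad(l=1,\dots,m).$$

*Proof.* Choose $0\le b\in C_c^\infty(\Sigma)$ such that the independence persists on $\{b>0\}$. Put $f_l=b\,(g_l-c_l\mathbf n)$, where the constant $c_l$ makes the net flux zero. These fields satisfy (H). After multiplying $b$ by a small constant, we have $\|\psi_0(f_l)\|_2<\eta/4$. Theorem 5.2(1), with targets $U_l+\psi_0(f_l)$, gives $\mu$ with $\|\psi_\mu(f_l)-U_l\|_2<\eta/2$.

Every $u\in\mathcal X$ has zero flux through $\Sigma$. For fields vanishing where $b=0$, we therefore have

$$\mathcal E_\mu(u)+\lambda\int_\Sigma\frac{|u|^2}b-2\lambda\int_\Sigma g_l\cdot u=\mathcal E_\mu(u)+\lambda\int_\Sigma\frac{|u-f_l|^2}b+\text{constant}.$$

As $\lambda\to\infty$, the minimizers tend to $\psi_\mu(f_l)$ in $L^2$. Fix a large $\lambda$.

On the left-hand side, replace $1/b$ by $1/(b+\delta)$ and minimize over all of $\mathcal X$. By monotone convergence, the minimizers change arbitrarily little for small $\delta$. Next spread this bounded surface weight over a thin interior layer. The quadratic forms converge in operator norm on $H^1$ as the layer shrinks. We have now reached the traction problems with loads $\lambda g_l$ and one bounded drag coefficient. Approximate this coefficient from $C_c(\Omega)$ and apply Lemma 3.1(1)–(2), which do not depend on the outer boundary condition. ∎

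### 6.3. Navier–Stokes flow

For $a\in\mathbb R^m$, write $f_a=\sum a_lf_l$ and $U_a=\sum a_lU_l$.

**Corollary 6.3.** *Assume (H). Let $2\le p<6$, $U_l\in\mathcal D^p(f_l)$ and $R,\eta>0$. There is a cloud $\omega$ with $\mathcal P(\omega)<\eta$ such that, for every $|a|\le R$, the problem*

$$-\Delta u+(u\cdot\nabla)u+\alpha u+\nabla P=0,\qquad\operatorname{div}u=0\qquad\text{in }\Omega\setminus\overline\omega,$$

*with $u=f_a$ on $\partial\Omega$ and $u=0$ on $\overline\omega$, has a unique $H^1$ solution. This solution satisfies $\|u-U_a\|_p<\eta$.*

*Proof.* We may assume that the targets are smooth. Apply Theorem 5.2(2) with exponent $6$. The linear flows $u_a=\psi(\omega,f_a)$ can be made to satisfy $\|u_a-U_a\|_p<\eta/2$ and $\|u_a\|_4\le M$ for $|a|\le R$, with $M$ independent of $\varepsilon$. For solenoidal $w\in H^1_0(\Omega\setminus\overline\omega)$, interpolation between (5.6) and the Sobolev inequality gives

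$$\|w\|_q\le C\varepsilon^{3/q-1/2}\|\nabla w\|_2\qquad(2\le q\le6).$$

If $u=u_a+w$ is a solution, testing with $w$ gives

$$\|\nabla w\|_2^2\le\int(u\cdot\nabla)w\cdot u_a\le M\big(M+C\varepsilon^{1/4}\|\nabla w\|_2\big)\|\nabla w\|_2 .$$

For small $\varepsilon$, it follows that $\|\nabla w\|_2\le2M^2$. The same estimate gives existence by the Galerkin method. Since $p<6$, it also gives $\|w\|_p<\eta/2$ for small $\varepsilon$.

The difference $v$ of two solutions satisfies

$$\|\nabla v\|_2^2\le\|u\|_4\|v\|_4\|\nabla v\|_2\le C(M)\varepsilon^{1/4}\|\nabla v\|_2^2 .$$

Hence $v=0$ for small $\varepsilon$. ∎

## 7. Concluding remarks

Under (H), the closure of the compatible data in three dimensions is the whole space $\prod_l\mathcal D^p(f_l)$, for every $2\le p<\infty$. This does not conflict with the identification of an obstacle from exact data. It shows that a small misfit and a small perimeter do not validate a reconstruction, even with several independent inflows, unless the admissible obstacles are restricted further.

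The theorem gives no bound on the number of balls or on the dissipation. The dissipation necessarily diverges when a target lies outside $H^1$. For purely normal boundary velocities, the independence in (H) is necessary, by linearity. We have not settled the case in which a nonzero combination of the data is purely tangential. Finally, the proof uses the third dimension to keep the pipes disjoint, and it makes no assertion about planar flow.
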